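# PEARL-Pulse: Optimal Per-Player Communication in Multiplayer Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon & Loizou (2025) proved that PEARL-Prox finds an $\epsilon$-accurate equilibrium in multiplayer federated learning (MpFL) after every player has uploaded $\mathcal O\big(\frac{\ell+L_{\max}\sqrt\kappa}{\mu}\log\epsilon^{-1}\big)$ vectors. Here $\mu$ and $\ell$ are the constants of quasi-strong monotonicity and star-cocoercivity, $\kappa=\ell/\mu$, and $L_{\max}$ is the largest of the players' smoothness constants $L_i$. We propose *PEARL-Pulse*, in which the players upload at independent random times. Under the same assumptions, player $i$ uploads only
$$\mathcal O\Big(\frac{\sqrt{\ell\min\{L_i,\ell\}}}{\mu}\log\epsilon^{-1}\Big)$$
vectors in expectation, regardless of the number of players and of the other players' smoothness. For $n$ players with $L_i=L\le\ell$, this is a factor $\min\{\sqrt n,\sqrt{\ell/L}\}$ below the *lower bound* for synchronous span methods. A variant with one proximal player attains the optimal total number of uploads among span methods for all $\ell,L_1,\dots,L_n\ge2\mu$.

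## 1 Introduction

Multiplayer federated learning (Yoon et al., 2025) treats the clients of a federated system as players of a game. Each player controls its own model, has its own objective, and learns about the others through a server. The goal is to reach an equilibrium with little communication.

The first algorithm for this setting, PEARL-SGD, can diverge when players take too many local steps. Yoon & Loizou (2025) removed this *player drift* with PEARL-Prox, which needs $\mathcal O\big(\frac{\ell+L_{\max}\sqrt\kappa}{\mu}\log\epsilon^{-1}\big)$ rounds. The best published bound we know under their assumptions is $\mathcal O(\kappa\log\epsilon^{-1})$, obtained by running stochastic gradient descent-ascent (SGDA; Loizou et al., 2021) with large minibatches. The compressed methods of Balani et al. (2026) shorten the messages, but their round bound grows in proportion to the compression variance.

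All of these methods are *synchronous*: every player uploads in every round. The server must relay each upload to the other players, so the number of uploads determines the traffic in both directions. In this work, we show that most of these uploads can be unnecessary, and we determine how many are needed.

### 1.1 Main contributions

Write $\hat L_i=\min\{L_i,\ell\}$.

⋄ **PEARL-Pulse algorithm.** Each player keeps a private iterate and a public anchor. It usually plays the anchor, which needs no communication. Occasionally it plays a long extrapolation, which we call a *pulse*.

⋄ **Convergence guarantees.** Under the assumptions of Yoon & Loizou (2025), we prove the following.

- Player $i$ uploads $\mathcal O\big(\mu^{-1}\sqrt{\ell\hat L_i}\log\epsilon^{-1}\big)$ vectors (Theorem 4.5 and Corollary 4.6). Up to constants, this improves the PEARL-Prox bound by a factor of at least $\kappa^{1/4}$ for all parameter values.
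- If the player with the largest $L_i$ takes proximal steps, its constant disappears from the total number of uploads (Theorem 4.7).
- Unbiased compression with variance parameter up to order $\sqrt{\ell/L_i}$ preserves the $\mathcal O(\kappa\log\epsilon^{-1})$ round bound when $L_i\le\ell$ (Theorem 4.8).

⋄ **Matching lower bounds.** For randomized span methods with unlimited local computation and $L_1\ge\dots\ge L_n$, the optimal total number of uploads is $\Theta\big(\mu^{-1}\sum_{i\ge2}\sqrt{\ell\hat L_i}\,\log\epsilon^{-1}\big)$. In general, synchronous span methods cannot attain it (Theorem 5.2).

## 2 MpFL: Formulation and related methods

### 2.1 Formulation and notation

There are $n\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $f_i(x_i;x_{-i})=\mathbb E_{\xi_i}[f_{i,\xi_i}(x_i;x_{-i})]$, where $x_{-i}$ collects the other actions. For a joint action $\boldsymbol x=(x_1,\dots,x_n)$, put
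$$F_i(\boldsymbol x)=\nabla_{x_i}f_i(x_i;x_{-i}),\qquad F=(F_1,\dots,F_n).$$
When each $f_i(\cdot;x_{-i})$ is convex, the equilibria are the zeros of $F$. Starting from a commonly known point $\boldsymbol x^0$, we seek $\hat{\boldsymbol x}$ with $\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x^\star\|^2\le\epsilon$.

An *upload* is one vector in $\mathbb R^{d_i}$ that player $i$ makes public through the server. A *round* is a set of simultaneous uploads. We write $N_i$ for the number of uploads of player $i$ and $R$ for the number of rounds. For a random vector $X$, $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. All maps are assumed measurable.

### 2.2 Closely related methods: similarities and differences

**Monotone games.** Luo et al. (2026) and Latafat et al. (2026) correct regularized best responses and obtain rates governed by the coupling between players. Zindari et al. (2025) study local steps in weakly coupled games. These results can be stronger than ours when the coupling is weak. They require monotonicity and Lipschitz control of the coupling, which we do not assume, and the methods are synchronous.

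**Skipping uploads.** In minimization, lazy aggregation (Chen et al., 2018) lets workers with smoother losses upload less often. Event-triggered communication has also been studied for equilibrium seeking (Chen et al., 2023). Those analyses control outdated information through Lipschitz continuity. In our setting, $F_i$ need not even be continuous in $x_{-i}$.

Appendix A credits the sources of our techniques.

## 3 The cost of synchronization in MpFL

In each round of PEARL-Prox, every player computes and uploads
$$x_i^+=\arg\min_v\ f_i(v;x_{-i})+\tfrac\lambda2\|v-x_i\|^2 .$$
With the best choice of $\lambda$, Theorem 4.4 of Yoon & Loizou (2025) gives the contraction factor $1-\mu/(\ell+2L_{\max}\sqrt\kappa)$. Their Corollary 4.8 gives a rate of the same order with stochastic gradients. Thus the upload bound of every player is at least linear in the global constant $\ell$.

This constant can be much larger than $L_i$ for two different reasons.

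- *Competition.* The minimax game $\frac\mu2x_1^2+x_1x_2-\frac\mu2x_2^2$, which exhibits player drift for $\mu<1$, has $L_i=\mu$ and $\ell=\mu+1/\mu$.
- *Many players.* The Cournot game $f_i=x_i\sum_jx_j-a_ix_i$ has $\mu=1$, $L_i=2$ and $\ell=n+1$.

One would like a player with $L_i\ll\ell$ to stay silent most of the time. The obstacle is that the others then use an outdated action, and no Lipschitz constant bounds the resulting gradient error.

We therefore never compare gradients at the outdated and current actions. Instead, we make the public actions random, independent across players, and up to date in their means. The cost of this randomness involves only the constants $L_i$ (Lemma 4.4).

## 4 PEARL-Pulse: Algorithm design and analysis

Let $\Lambda=\sum_iL_i$, and set
$$B=\max\big\{1,\lfloor\sqrt{\ell/\Lambda}\rfloor\big\},\quad \gamma=\frac{B}{16\ell},\quad p_i=\sqrt{\hat L_i/\ell},\quad q_i=Bp_i,\quad r_i=\frac{Bp_i^2}{2}.\tag{1}$$
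If $B\ge2$, then $\sum_ip_i^2=\Lambda/\ell\le B^{-2}$. Hence $p_i,q_i,r_i\in(0,1]$ in all cases.

At iteration $t$, let $\widehat F_i(\boldsymbol u^1,\dots,\boldsymbol u^B)$ denote the average of $Bm_t$ fresh stochastic gradients of player $i$, with $m_t$ taken at each joint action $\boldsymbol u^b$.

---

**Algorithm 1** PEARL-Pulse

**Input:** parameters (1), number of iterations $T$, batch sizes $m_t\ge1$. Set $\boldsymbol z^0=\boldsymbol w^0=\boldsymbol x^0$.

**For** $t=0,\dots,T-1$, each player $i$ performs the following steps. All coins are fresh and independent, and $b=1,\dots,B$.

1. *Refresh.* Set $w_i^{t+1}=z_i^t$ with probability $q_i$, and $w_i^{t+1}=w_i^t$ otherwise. Put $e_i=z_i^t-w_i^{t+1}$.
2. *Predict.* If $B=1$, set $g_i=0$. Otherwise draw $\eta_i^b\sim\mathrm{Ber}(p_i)$ and set
$$u_i^b=w_i^{t+1}+\frac{2\eta_i^b}{p_i}e_i,\qquad g_i=\widehat F_i(\boldsymbol u^1,\dots,\boldsymbol u^B).$$
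3. *Play.* Draw $\theta_i^b\sim\mathrm{Ber}(p_i)$ and $\psi_i^b\sim\mathrm{Ber}(r_i)$, and set
$$y_i^b=w_i^{t+1}+\frac{2\theta_i^b}{p_i}e_i-\frac{2\gamma\psi_i^b}{r_i}g_i,\qquad h_i=\widehat F_i(\boldsymbol y^1,\dots,\boldsymbol y^B).$$
4. *Update privately.* Set $z_i^{t+1}=z_i^t-\gamma h_i$.

**Output:** the public anchor $\boldsymbol w^T$.

---

**Communication.** The coins come from a shared seed, and an iteration uses at most two rounds. In the first, player $i$ uploads $z_i^t$ only if it refreshes or one of its coins $\eta_i^b,\theta_i^b$ equals $1$. In the second, it uploads $g_i$ only if $B\ge2$ and some $\psi_i^b$ equals $1$. These uploads determine every $\boldsymbol u^b$ and $\boldsymbol y^b$.

**The factor 2.** The pulses overshoot the private iterate: for $B=1$, the mean of $y_i^b$ is $z_i^t+e_i$. As a result, a single inner product controls both the distance to the equilibrium and the staleness of the anchors.

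### 4.1 Theoretical assumptions

We use the assumptions of Yoon & Loizou (2025), with $\ell$ normalized as in their proofs.

**Assumption 4.1.** For every $i$ and $x_{-i}$, the function $f_i(\cdot;x_{-i})$ is convex and has an $L_i$-Lipschitz gradient.

**Assumption 4.2.** There are $\boldsymbol x^\star$ and $\mu,\ell>0$ such that $\phi(\boldsymbol x):=\langle F(\boldsymbol x),\boldsymbol x-\boldsymbol x^\star\rangle$ satisfies
$$\phi(\boldsymbol x)\ge\mu\|\boldsymbol x-\boldsymbol x^\star\|^2\quad\text{and}\quad\|F(\boldsymbol x)\|^2\le\ell\,\phi(\boldsymbol x)\qquad\text{for all }\boldsymbol x.$$

**Assumption 4.3.** The stochastic gradients of player $i$ are unbiased and have variance at most $\sigma_i^2$. We write $\sigma^2=\sum_i\sigma_i^2$.

These assumptions give $\|F(\boldsymbol x)\|\le\ell\|\boldsymbol x-\boldsymbol x^\star\|$, so $F(\boldsymbol x^\star)=0$ and $\mu\le\ell$. Varying only block $i$ of $\boldsymbol x^\star$ gives $\mu\le L_i$. Therefore
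$$1/\kappa\le p_i^2\le p_i.\tag{2}$$

### 4.2 Convergence and communication efficiency

The following lemma replaces Lipschitz continuity in the other players' actions.

**Lemma 4.4.** Suppose that Assumptions 4.1 and 4.2 hold. If $\boldsymbol y$ has independent square-integrable blocks and mean $\bar{\boldsymbol y}$, then
$$\langle\mathbb EF(\boldsymbol y),\bar{\boldsymbol y}-\boldsymbol x^\star\rangle\ge\mathbb E\phi(\boldsymbol y)-\sum_iL_i\operatorname{Var}(y_i).$$

**Theorem 4.5.** Suppose that Assumptions 4.1–4.3 hold, and let $\delta=B/(32\kappa)$. Then Algorithm 1 satisfies $\mathbb EN_i\le4Bp_iT$ for every $i$, and
$$\mathbb E\|\boldsymbol w^T-\boldsymbol x^\star\|^2\le2(1-\delta)^T\|\boldsymbol x^0-\boldsymbol x^\star\|^2+\frac{3\sigma^2}{2\mu\ell}\sum_{t=0}^{T-1}\frac{\delta(1-\delta)^{T-1-t}}{m_t}.\tag{3}$$

**Corollary 4.6.** In the setting of Theorem 4.5, let $0<\epsilon\le\|\boldsymbol x^0-\boldsymbol x^\star\|^2$ and $\mathcal L=\log(4\|\boldsymbol x^0-\boldsymbol x^\star\|^2/\epsilon)$. Choose
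$$T=\lceil\mathcal L/\delta\rceil,\qquad m_t=\max\Big\{1,\Big\lceil\frac{6\sigma^2}{\mu\ell\epsilon}(1-\delta/2)^{T-1-t}\Big\rceil\Big\}.$$
Then $\mathbb E\|\boldsymbol w^T-\boldsymbol x^\star\|^2\le\epsilon$, and
$$\boxed{\ \mathbb EN_i\le132\,\frac{\sqrt{\ell\min\{L_i,\ell\}}}{\mu}\,\mathcal L\qquad\text{for every player }i.\ }$$
The same run uses at most $132\,\mu^{-1}\sqrt{\ell\min\{\Lambda,\ell\}}\,\mathcal L$ rounds and at most $66\kappa\mathcal L+768\sigma^2/(\mu^2\epsilon)$ stochastic gradients per player.

**Communication efficiency.** Since
$$\ell+L_{\max}\sqrt\kappa\ge2\kappa^{1/4}\sqrt{\ell L_{\max}},$$
every player gains a factor of order at least $\kappa^{1/4}$ over the PEARL-Prox guarantee. The orders of the round and sample bounds do not increase. Indeed, PEARL-Prox uses $\tilde{\mathcal O}(\sigma^2/(\mu^2\epsilon))$ samples in *each* round.

The table compares uploads per player when $L_i=L\in[2\mu,\ell]$, omitting constants and $\log\epsilon^{-1}$.

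| Method | Uploads per player | Case $L=2\mu$, $n\ge\kappa$ |
|---|---|---|
| PEARL-Prox | $(\ell+L\sqrt\kappa)/\mu$ | $\kappa$ |
| Minibatch SGDA | $\ell/\mu$ | $\kappa$ |
| Lower bound, synchronous span methods | $\sqrt{\ell\min\{nL,\ell\}}/\mu$ | $\kappa$ |
| **PEARL-Pulse** | $\sqrt{\ell L}/\mu$ | $\sqrt\kappa$ |
| Lower bound, all span methods | $\sqrt{\ell L}/\mu$ | $\sqrt\kappa$ |

**Remark (offline players).** A player needs $z_i^t$ or $g_i$ only when it uploads them. It can therefore disconnect between uploads, and later download the missed messages and replay its computations. Beznosikov et al. (2026) make a similar observation for vertical FL.

**Remark (weaker assumptions).** The proof of Theorem 4.5 does not use convexity. If quasi-strong monotonicity is also dropped and $m_t\equiv m$, it still gives
$$\frac1T\sum_{t<T}\mathbb E\|F(\boldsymbol y^{t,1})\|^2\le\frac{16\ell^2\|\boldsymbol x^0-\boldsymbol x^\star\|^2}{BT}+\frac{3\sigma^2}{8m},\tag{4}$$
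where $\boldsymbol y^{t,1}$ is the point $\boldsymbol y^1$ of iteration $t$.

### 4.3 Convergence with one proximal player

If one constant $L_i$ is much larger than the rest, it dominates $\sum_i\mathbb EN_i$. Giving that player the local step of PEARL-Prox removes this term.

Order the players so that $L_1\ge\dots\ge L_n$. Put $P=\sum_{j\ge2}p_j$ and $B=\max\{1,\lfloor1/(2P)\rfloor\}$. With this $B$, define $\gamma$ and $q_j,r_j$ for $j\ge2$ by (1), and set $q_1=r_1=1$.

---

**Algorithm 2** PEARL-Pulse with a proximal player

Run Algorithm 1 with these parameters. If $B\ge2$, replace Step 2 by the following.

- Player 1 computes and uploads $v\approx\arg\min_x f_1(x;w_{-1}^{t+1})+\frac1{4\gamma}\|x-z_1^t\|^2$, and sets $g_1=(z_1^t-v)/(2\gamma)$.
- With $\boldsymbol u=(v,w_{-1}^{t+1})$, every player $j\ge2$ sets $g_j=\widehat F_j(\boldsymbol u,\dots,\boldsymbol u)$.

---

We measure inexactness by the gradient of the proximal objective, requiring
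$$\mathbb E\|F_1(\boldsymbol u)-g_1\|^2\le\rho^2/(Bm_t)\tag{5}$$
for some $\rho\ge0$. The exact step has $\rho=0$. The subproblem is smooth and strongly convex, so local SGD can meet any tolerance $\rho>0$ without communication.

**Theorem 4.7.** Suppose that Assumptions 4.1–4.3 hold, together with (5) if $B\ge2$. Then Algorithm 2 satisfies (3) with $\delta=B/(32\kappa)$ and with $\sigma^2$ replaced by $\sigma^2+\rho^2$. With the corresponding choices of $T$ and $m_t$ from Corollary 4.6, it reaches accuracy $\epsilon$ with
$$\sum_{i=1}^n\mathbb EN_i\le396\sum_{j=2}^n\frac{\sqrt{\ell\min\{L_j,\ell\}}}{\mu}\,\mathcal L.$$

### 4.4 Convergence with compression

The coins can be replaced by unbiased compressors $\mathcal Q_i$ satisfying $\mathbb E\|\mathcal Q_i(v)-v\|^2\le\omega_i\|v\|^2$. Starting from $\boldsymbol z^0=\boldsymbol w^0=\boldsymbol x^0$, with independent compressor calls and batch size $m$, consider
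$$w_i^{t+1}=w_i^t+\frac{\mathcal Q_i(z_i^t-w_i^t)}{1+\omega_i},\quad y_i=w_i^{t+1}+2\mathcal Q_i(z_i^t-w_i^{t+1}),\quad z_i^{t+1}=z_i^t-\gamma\widehat F_i(\boldsymbol y).\tag{6}$$
An iteration takes one round and two compressed messages per player.

**Theorem 4.8.** Suppose that Assumptions 4.1–4.3 hold. Let $\ell_\omega=\ell+\max_i\omega_i(1+\omega_i)L_i$ and $\gamma=1/(16\ell_\omega)$. Then (6) satisfies
$$\mathbb E\|\boldsymbol w^T-\boldsymbol x^\star\|^2\le2\Big(1-\frac\mu{32\ell_\omega}\Big)^T\|\boldsymbol x^0-\boldsymbol x^\star\|^2+\frac{\sigma^2}{2\mu\ell_\omega m}.$$

For a common parameter $\omega$, the best round bound given by Balani et al. (2026, Corollary 4.6) has order $\frac{\ell+\omega\ell}{\mu}\log\epsilon^{-1}$. Theorem 4.8 replaces $\omega\ell$ by $\omega(1+\omega)L_{\max}$, which is smaller whenever $(1+\omega)L_{\max}<\ell$.

## 5 Lower bounds

We use a span model in which local computation is free and one upload may reveal every vector a player has computed. Gradients are exact and $\boldsymbol x^0=0$.

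**Definition 5.1.** A *span method* maintains a private subspace $U_i\subseteq\mathbb R^{d_i}$ and a public subspace $V_i\subseteq U_i$ for each player, all initially $\{0\}$. It performs finitely many operations of two kinds.

- *Local step.* Player $i$ chooses $x_i\in U_i$, $x_j\in V_j$ for $j\ne i$, and $\lambda>0$. It adds $F_i(\boldsymbol x)$ and $\arg\min_vf_i(v;x_{-i})+\frac\lambda2\|v-x_i\|^2$ to $U_i$.
- *Round.* Each player in a chosen set replaces $V_i$ by $U_i$ and is charged one upload.

The output lies in $V_1\times\dots\times V_n$. All choices may be adaptive and random. The method is *synchronous* if every round includes all players.

PEARL-SGD, PEARL-Prox, SGDA and extragradient are synchronous span methods. Algorithms 1 and 2 are span methods.

**Theorem 5.2.** Let $\ell\ge2\mu$, $L_1\ge\dots\ge L_n\ge2\mu$ and $0<\varepsilon\le1/4$. Put $C=\frac1{16\mu}\log\frac1{2\varepsilon}$. For each bound below, there is a quadratic game satisfying Assumptions 4.1 and 4.2 on which every span method with $\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x^\star\|^2\le\varepsilon\|\boldsymbol x^0-\boldsymbol x^\star\|^2$ obeys that bound.

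- **(a)** For a prescribed player $i$: $\ \mathbb EN_i\ge C\sqrt{\ell\min\{\ell,L_i,\Lambda-L_i\}}$.
- **(b)** In total: $\ \sum_i\mathbb EN_i\ge C\sum_{j\ge2}\sqrt{\ell\min\{L_j,\ell\}}$.
- **(c)** For rounds: $\ \mathbb ER\ge C\sqrt{\ell\min\{\ell,\Lambda-L_1\}}$.

Part (b) matches Theorem 4.7 up to a universal constant. If $L_1\le\sum_{j\ge2}L_j$, parts (a) and (c) show that Algorithm 1 is optimal simultaneously in every player's uploads and in rounds. A synchronous method has $N_i=R$, so part (c) also gives the separation shown in the table.

## 6 Conclusion

Under the assumptions used for PEARL-Prox, player $i$ needs to communicate only $\mathcal O\big(\mu^{-1}\sqrt{\ell\hat L_i}\log\epsilon^{-1}\big)$ times, however many players there are. With one proximal player, the total number of uploads is optimal among span methods.

The lower bounds use high-dimensional games and do not cover arbitrary encodings of the objectives. The algorithms need upper bounds on $\ell$ and the $L_i$, and we have not tested them numerically. When one player's smoothness dominates, we do not know whether uploads and rounds can be optimized simultaneously.

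## A Further discussion of related work

**Algorithmic ingredients.** The closest design we know is MCM (Philippenko & Dieuleveut, 2021), developed for smooth minimization. It updates an exact model using gradients at an unbiased compressed copy, with a memory in the style of DIANA (Mishchenko et al., 2019). Iteration (6) has this structure. Our bounds come from adding the overshoot and using independence across players.

Randomly refreshed anchors appear in loopless SVRG (Kovalev et al., 2020). Extrapolation by an inverse sampling probability appears in Chambolle et al. (2018). Steps 2 and 3 follow the extragradient pattern of Korpelevich (1976). Probabilities proportional to $\sqrt{L_i}$ are used in accelerated coordinate descent (Allen-Zhu et al., 2016), and growing batches are used for games by Lei & Shanbhag (2022).

**Lower bounds.** We adapt the tridiagonal construction of Nesterov (2004) and its splitting between machines by Arjevani & Shamir (2015). Luo et al. (2026) use a related span model for two-player saddle problems.

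## B Proofs for Section 4

All random vectors below are square-integrable, by induction and the bound $\|F(\boldsymbol x)\|\le\ell\|\boldsymbol x-\boldsymbol x^\star\|$.

### B.1 Proof of Lemma 4.4

The vector $F_i(\bar y_i;y_{-i})$ is independent of the centered vector $y_i-\bar y_i$. Hence
$$\mathbb E\langle F_i(\boldsymbol y),y_i-\bar y_i\rangle=\mathbb E\langle F_i(y_i;y_{-i})-F_i(\bar y_i;y_{-i}),\,y_i-\bar y_i\rangle\le L_i\operatorname{Var}(y_i).$$
Sum over $i$ and use $\langle F(\boldsymbol y),\bar{\boldsymbol y}-\boldsymbol x^\star\rangle=\phi(\boldsymbol y)-\langle F(\boldsymbol y),\boldsymbol y-\bar{\boldsymbol y}\rangle$. ∎

### B.2 Two auxiliary lemmas

Define
$$\Phi^t=\|\boldsymbol z^t-\boldsymbol x^\star\|^2+\|\boldsymbol z^t-\boldsymbol w^t\|^2.$$
Then $\Phi^0=\|\boldsymbol x^0-\boldsymbol x^\star\|^2$ and $\|\boldsymbol w^t-\boldsymbol x^\star\|^2\le2\Phi^t$.

Fix $t$ and abbreviate $\boldsymbol z=\boldsymbol z^t$, $\boldsymbol w=\boldsymbol w^t$, $\boldsymbol y=\boldsymbol y^1$ and $G^2=\mathbb E\|F(\boldsymbol y)\|^2$. Let $\mathcal G$ be generated by the randomness of earlier iterations and of Steps 1 and 2. The vectors $\boldsymbol z,\boldsymbol e,\boldsymbol g$ are $\mathcal G$-measurable. The coins of Step 3 affect who uploads, but they are independent of $\mathcal G$.

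**Lemma B.1.** Let $\boldsymbol e=\boldsymbol z-\boldsymbol w^{t+1}$ and $\boldsymbol z^{t+1}=\boldsymbol z-\gamma\boldsymbol h$. Suppose that the following hold for some $q_i\in(0,1]$ and $\nu\ge0$.

- **(C1)** $\mathbb E\|e_i\|^2\le(1-q_i)\mathbb E\|z_i-w_i\|^2$ for every $i$.
- **(C2)** Given $\mathcal G$, the vector $\boldsymbol y$ has independent blocks and mean $\bar{\boldsymbol y}=\boldsymbol z+\boldsymbol e-2\gamma\boldsymbol g$. Moreover, $\mathbb E[\boldsymbol h\mid\mathcal G]=\mathbb E[F(\boldsymbol y)\mid\mathcal G]$, and for every $i$,
$$2\gamma L_i\operatorname{Var}(y_i\mid\mathcal G)\le\tfrac{q_i}2\|e_i\|^2+\gamma^2\|g_i\|^2.$$
- **(C3)** $\mathbb E\|\boldsymbol h-\boldsymbol g\|^2\le G^2/(2\gamma\ell)+\nu$.

Then
$$\mathbb E\Phi^{t+1}\le\mathbb E\Phi^t-\mathbb E\Big[\gamma\phi(\boldsymbol y)+\gamma^2\|\boldsymbol g\|^2+\sum_i\tfrac{q_i}2\|z_i-w_i\|^2\Big]+2\gamma^2\nu.\tag{7}$$
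If also $\gamma\mu\le q_i/16$ for every $i$, then
$$\mathbb E\Phi^{t+1}\le(1-\gamma\mu/2)\,\mathbb E\Phi^t+2\gamma^2\nu.\tag{8}$$

*Proof.* We have $\Phi^{t+1}=\|\boldsymbol z-\boldsymbol x^\star-\gamma\boldsymbol h\|^2+\|\boldsymbol e-\gamma\boldsymbol h\|^2$. Expanding and substituting $\boldsymbol z+\boldsymbol e=\bar{\boldsymbol y}+2\gamma\boldsymbol g$ gives
$$\Phi^{t+1}=\|\boldsymbol z-\boldsymbol x^\star\|^2+\|\boldsymbol e\|^2-2\gamma\langle\boldsymbol h,\bar{\boldsymbol y}-\boldsymbol x^\star\rangle+2\gamma^2\|\boldsymbol h-\boldsymbol g\|^2-2\gamma^2\|\boldsymbol g\|^2.$$
Apply Lemma 4.4 conditionally on $\mathcal G$ and use (C2):
$$-2\gamma\,\mathbb E\langle\boldsymbol h,\bar{\boldsymbol y}-\boldsymbol x^\star\rangle\le-2\gamma\,\mathbb E\phi(\boldsymbol y)+\sum_i\tfrac{q_i}2\mathbb E\|e_i\|^2+\gamma^2\mathbb E\|\boldsymbol g\|^2.$$
By (C3) and $G^2\le\ell\,\mathbb E\phi(\boldsymbol y)$,
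$$2\gamma^2\mathbb E\|\boldsymbol h-\boldsymbol g\|^2\le\gamma\,\mathbb E\phi(\boldsymbol y)+2\gamma^2\nu.$$
Combining these three displays with (C1) and $(1+q_i/2)(1-q_i)\le1-q_i/2$ proves (7). Quasi-strong monotonicity has not been used so far.

For (8), write $\boldsymbol z-\boldsymbol x^\star=(\bar{\boldsymbol y}-\boldsymbol x^\star)-\boldsymbol e+2\gamma\boldsymbol g$, so that
$$\|\boldsymbol z-\boldsymbol x^\star\|^2\le2\|\bar{\boldsymbol y}-\boldsymbol x^\star\|^2+4\|\boldsymbol e\|^2+16\gamma^2\|\boldsymbol g\|^2.$$
Jensen's inequality and Assumption 4.2 give $\mu\mathbb E\|\bar{\boldsymbol y}-\boldsymbol x^\star\|^2\le\mathbb E\phi(\boldsymbol y)$. Condition (C1) gives $\mathbb E\|\boldsymbol e\|^2\le\mathbb E\|\boldsymbol z-\boldsymbol w\|^2$. Therefore
$$\tfrac{\gamma\mu}2\mathbb E\Phi^t\le\mathbb E\Big[\gamma\phi(\boldsymbol y)+8\gamma\mu\cdot\gamma^2\|\boldsymbol g\|^2+\tfrac52\gamma\mu\|\boldsymbol z-\boldsymbol w\|^2\Big].$$
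Since $8\gamma\mu\le1$ and $\frac52\gamma\mu\le q_i/2$, the right side is at most the term subtracted in (7). ∎

**Lemma B.2.** If $X$ is a square-integrable random vector and $\mathcal E$ is an event of probability $1-a>0$, then
$$\|\mathbb EX-\mathbb E[X\mid\mathcal E]\|^2\le\frac a{1-a}\,\mathbb E\|X\|^2.$$

*Proof.* The difference equals $\mathbb E\big[X\big(1-\mathbf 1_{\mathcal E}/(1-a)\big)\big]$. The scalar factor has second moment $a/(1-a)$. Apply Cauchy–Schwarz. ∎

### B.3 Proof of Theorem 4.5

We verify the conditions of Lemma B.1. Condition (C1) holds with equality. By (2), $\gamma\mu=B/(16\kappa)\le q_i/16$.

**Condition (C2).** Independence and the two mean identities follow from Step 3. Also,
$$\operatorname{Var}(y_i\mid\mathcal G)\le\frac4{p_i}\|e_i\|^2+\frac{4\gamma^2}{r_i}\|g_i\|^2.$$
If $L_i\le\ell$, then $8\gamma L_i=Bp_i^2/2=p_iq_i/2=r_i$, which gives the required bound. If $L_i>\ell$, then $B=q_i=1$. In that case $e_i=g_i=0$ and the variance vanishes.

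**Condition (C3).** Note that $1/(2\gamma\ell)=8/B$. Put $\bar{\boldsymbol h}=\mathbb E[F(\boldsymbol y)\mid\mathcal G]$. The points $\boldsymbol y^1,\dots,\boldsymbol y^B$ are i.i.d. given $\mathcal G$, so
$$\mathbb E\|\boldsymbol h-\boldsymbol g\|^2\le\mathbb E\|\bar{\boldsymbol h}-\boldsymbol g\|^2+\frac{G^2}B+\frac{\sigma^2}{Bm_t}.\tag{9}$$
If $B=1$, then $\boldsymbol g=0$ and the right side is at most $2G^2+\sigma^2/m_t$.

Now let $B\ge2$. Let $\mathcal E$ be the event that $\psi_i^1=0$ for every $i$. It is independent of $\mathcal G$, and
$$a:=\Pr(\mathcal E^c)\le\sum_ir_i\le\frac1{2B}.$$
Let $\mathcal H\subseteq\mathcal G$ be generated by the randomness up to and including Step 1. The law of $\boldsymbol y$ given $\mathcal G$ and $\mathcal E$ equals the law of $\boldsymbol u^1$ given $\mathcal H$. Consequently,
$$\bar{\boldsymbol g}:=\mathbb E[F(\boldsymbol u^1)\mid\mathcal H]=\mathbb E[F(\boldsymbol y)\mid\mathcal G,\mathcal E],\qquad\mathbb E\|F(\boldsymbol u^1)\|^2\le\frac{G^2}{1-a}\le2G^2.$$
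Lemma B.2, applied conditionally on $\mathcal G$, gives $\mathbb E\|\bar{\boldsymbol h}-\bar{\boldsymbol g}\|^2\le G^2/B$. The points $\boldsymbol u^b$ are i.i.d. given $\mathcal H$, so
$$\mathbb E\|\boldsymbol g-\bar{\boldsymbol g}\|^2\le\frac{2G^2}B+\frac{\sigma^2}{Bm_t}.$$
Using $\|\bar{\boldsymbol h}-\boldsymbol g\|^2\le2\|\bar{\boldsymbol h}-\bar{\boldsymbol g}\|^2+2\|\boldsymbol g-\bar{\boldsymbol g}\|^2$ in (9), we obtain
$$\mathbb E\|\boldsymbol h-\boldsymbol g\|^2\le\frac{7G^2}B+\frac{3\sigma^2}{Bm_t}.$$
Thus (C3) holds in both cases with $\nu=3\sigma^2/(Bm_t)$.

**Convergence.** Since $\gamma\mu/2=\delta$, inequality (8) reads
$$\mathbb E\Phi^{t+1}\le(1-\delta)\mathbb E\Phi^t+\frac{3\delta\sigma^2}{4\mu\ell m_t}.$$
Unrolling and using $\|\boldsymbol w^T-\boldsymbol x^\star\|^2\le2\Phi^T$ proves (3). Summing (7) instead, and using $\|F\|^2\le\ell\phi$, proves (4).

**Uploads.** In one iteration, player $i$ uploads $z_i^t$ with probability at most $q_i+2Bp_i=3q_i$. It uploads $g_i$ with probability at most $Br_i=q_i^2/2\le q_i$. Hence $\mathbb EN_i\le4q_iT$. ∎

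### B.4 Proof of Corollary 4.6

The first term in (3) is at most $\epsilon/2$. Since $1-\delta\le(1-\delta/2)^2$, the second is at most
$$\frac\epsilon4\,\delta\sum_{k\ge0}(1-\delta/2)^k=\frac\epsilon2.$$
We have $B\le1/p_i\le\kappa$ and $\mathcal L\ge1$, so $T\le33\kappa\mathcal L/B$. This gives $\mathbb EN_i\le132\kappa p_i\mathcal L$, which is the stated upload bound.

The round bound follows from $R\le2T$ and $B\ge\frac12\max\{1,\sqrt{\ell/\Lambda}\}$. The number of stochastic gradients per player is at most
$$2B\sum_tm_t\le2BT+2B\cdot\frac{6\sigma^2}{\mu\ell\epsilon}\cdot\frac2\delta\le66\kappa\mathcal L+\frac{768\sigma^2}{\mu^2\epsilon}.\qquad∎$$

### B.5 Proof of Theorem 4.7

If $B\ge2$, then $q_j\le BP\le1/2$ for $j\ge2$. Thus all probabilities are valid. Condition (C1) holds as before, and $\gamma\mu\le q_j/16\le q_1/16$ for $j\ge2$.

For $j\ge2$, condition (C2) is verified as in Section B.3; again, $L_j>\ell$ forces $B=1$. For player 1, we have $e_1=0$ and $y_1=z_1-2\gamma g_1$, which has zero variance given $\mathcal G$.

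Inequality (9) remains valid, and it gives (C3) when $B=1$. For $B\ge2$, let $\mathcal E$ be the event that $\theta_j^1=\psi_j^1=0$ for all $j\ge2$. Since $r_j\le p_j$,
$$\Pr(\mathcal E^c)\le2P\le1/B\le1/2.$$
On $\mathcal E$ we have $\boldsymbol y=\boldsymbol u$, and $\boldsymbol u$ is $\mathcal G$-measurable. Lemma B.2, and then (5) with Assumption 4.3, give
$$\mathbb E\|\bar{\boldsymbol h}-F(\boldsymbol u)\|^2\le\frac{2G^2}B,\qquad\mathbb E\|\boldsymbol g-F(\boldsymbol u)\|^2\le\frac{\sigma^2+\rho^2}{Bm_t}.$$
Substituting into (9) yields
$$\mathbb E\|\boldsymbol h-\boldsymbol g\|^2\le\frac{5G^2}B+\frac{3(\sigma^2+\rho^2)}{Bm_t}.$$
This is (C3), so the convergence claims follow as in Sections B.3 and B.4.

Player 1 uploads at most two vectors per iteration, namely $z_1^t$ and $v$. Player $j\ge2$ uploads at most $4q_j$ in expectation. The definition of $B$ gives $BP\ge1/4$, so the expected total per iteration is at most $2+4BP\le12BP$. Finally, $B\le1/p_2\le\kappa$ gives $T\le33\kappa\mathcal L/B$. The expected total is therefore at most $396\kappa P\mathcal L$. ∎

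### B.6 Proof of Theorem 4.8

Apply Lemma B.1 with $\boldsymbol g=0$, $\boldsymbol h=\widehat F(\boldsymbol y)$ and $q_i=1/(1+\omega_i)$. Here $\mathcal G$ is generated by the randomness up to and including the anchor update.

- (C1) follows from $\mathbb E\|v-q_i\mathcal Q_i(v)\|^2\le\big(1-2q_i+q_i^2(1+\omega_i)\big)\|v\|^2=(1-q_i)\|v\|^2$.
- (C2) follows from the independence and unbiasedness of the calls, and from $2\gamma L_i\operatorname{Var}(y_i\mid\mathcal G)\le8\gamma L_i\omega_i\|e_i\|^2\le\frac{q_i}2\|e_i\|^2$.
- (C3) holds with $\nu=\sigma^2/m$, because $\mathbb E\|\boldsymbol h\|^2\le G^2+\sigma^2/m$ and $2\gamma\ell\le1$.

Also, $\ell_\omega\ge(1+\omega_i)\mu$, so $\gamma\mu\le q_i/16$. Unrolling (8) gives
$$\mathbb E\Phi^T\le(1-\gamma\mu/2)^T\Phi^0+\frac{4\gamma\sigma^2}{\mu m}.$$
The claim follows from $\|\boldsymbol w^T-\boldsymbol x^\star\|^2\le2\Phi^T$. ∎

## C Proof of Theorem 5.2

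### C.1 A game between two teams

Let $S,S'$ be disjoint nonempty sets of players, and put
$$H=\min\Big\{\ell,\sum_{i\in S}L_i,\sum_{i\in S'}L_i\Big\},\qquad\alpha=\frac H8,\qquad\beta=\frac{\sqrt{H\ell}}8\ge\alpha,\qquad\tau=\frac\beta\mu.$$

**Construction.** Define a tridiagonal matrix $A\in\mathbb R^{2d\times2d}$ by
$$(Av)_k=(\beta+\alpha)(v_k-v_{k-1})+(\beta-\alpha)(v_{k+1}-v_k),\qquad v_0=v_{2d+1}=0.$$
With $\Delta=(v_{k+1}-v_k)_{k=0}^{2d}$, we have $\langle Av,v\rangle=\alpha\|\Delta\|^2$ and $\|Av\|\le2\beta\|\Delta\|$. Since $4\beta^2/\alpha=\ell/2$,
$$\|Av\|^2\le\tfrac\ell2\langle Av,v\rangle.\tag{10}$$

Each team member has an action in $\mathbb R^d$. Let $c_i>0$ be such that $c_i^2$ equals $L_i$ divided by the sum of the $L_j$ over its team. Define
$$(Q\boldsymbol x)_{2k-1}=\sum_{i\in S}c_ix_{i,k},\qquad(Q\boldsymbol x)_{2k}=\sum_{i\in S'}c_ix_{i,k},$$
so that $QQ^\top=I$. With $a=(\alpha+\beta,0,\dots,0)\in\mathbb R^{2d}$, set
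$$F(\boldsymbol x)=J\boldsymbol x-Q^\top a,\qquad J=\mu I+Q^\top AQ.$$

**The assumptions hold.** The $i$th diagonal block of $J$ is $(\mu+2\alpha c_i^2)I$, and $\mu+2\alpha c_i^2\le L_i/2+L_i/4$. Hence $F$ is the joint gradient of the objectives
$$f_i(x_i;x_{-i})=\tfrac12(\mu+2\alpha c_i^2)\|x_i\|^2+\langle x_i,F_i(0;x_{-i})\rangle,\tag{11}$$
which satisfy Assumption 4.1. We also have $\langle J\boldsymbol x,\boldsymbol x\rangle\ge\mu\|\boldsymbol x\|^2$. By (10) and $2\mu\le\ell$,
$$\|J\boldsymbol x\|^2\le2\mu^2\|\boldsymbol x\|^2+2\|AQ\boldsymbol x\|^2\le\ell\langle J\boldsymbol x,\boldsymbol x\rangle.$$
Thus Assumption 4.2 holds with $\boldsymbol x^\star=Q^\top v^\star$, where $(\mu I+A)v^\star=a$.

Both assumptions are preserved by rescaling $a$ and by combining independent games on disjoint sets of players. Any unused player receives the objective $\frac\mu2\|x_i\|^2$.

**The equilibrium decays slowly.** Let $s>0$ solve $\mu=2\alpha(\cosh s-1)+2\beta\sinh s$. Then $2s\le1/\tau$. The vector $\tilde v=(e^{-sk})_{k=1}^{2d}$ satisfies every row of $(\mu I+A)v=a$ except the last, where the residual has magnitude $(\beta-\alpha)e^{-s(2d+1)}$. Therefore
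$$\|v^\star-\tilde v\|\le(\beta/\mu)\,e^{-s(2d+1)}.$$
As $d\to\infty$, the vector $v^\star$, padded with zeros, thus converges in Euclidean norm to $(e^{-sk})_{k\ge1}$. Its relative squared tail after index $K$ converges to $e^{-2sK}$, uniformly in $K$. Fix $d$ so large that
$$\sum_{k>K}(v_k^\star)^2\ge(e^{-K/\tau}-\varepsilon)\|v^\star\|^2\qquad\text{for all integers }K\ge0.\tag{12}$$

**Progress requires uploads.** Give coordinate $k$ of a player the *level* $2k-1$ if the player is in $S$, and $2k$ if it is in $S'$. Let $K$ be the largest level at which some public vector of these players is nonzero, with $K=0$ if there is none.

By (11), a local step returns linear combinations of $x_i$ and $F_i(0;x_{-i})$. The latter involves only levels at most $K+1$, because $x_{-i}$ is public, $A$ is tridiagonal and $a$ is supported on level 1. By induction, all private vectors involve only levels at most $K+1$.

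Hence a round increases $K$ by at most one. An increase to an odd value requires an upload from $S$, and an increase to an even value requires one from $S'$. At termination,
$$K\le R,\qquad K\le\sum_{i\in S\cup S'}N_i,\qquad K\le2\sum_{i\in S}N_i.\tag{13}$$
The level-$k$ coordinates of $\boldsymbol x^\star$ have total squared norm $(v_k^\star)^2$, and the output vanishes above level $K$. By (12), on every run,
$$\|\hat{\boldsymbol x}-\boldsymbol x^\star\|^2\ge(e^{-K/\tau}-\varepsilon)\|\boldsymbol x^\star\|^2.\tag{14}$$

### C.2 The three bounds

For the game above, the accuracy requirement and (14) give $\mathbb Ee^{-K/\tau}\le2\varepsilon$. By Jensen's inequality,
$$\mathbb EK\ge\tau\log\tfrac1{2\varepsilon}=2C\sqrt{H\ell}.$$

**(a)** Take $S=\{i\}$ and let $S'$ contain all other players. Then $H=\min\{\ell,L_i,\Lambda-L_i\}$, and (13) gives $N_i\ge K/2$.

**(b)** For $k=1,\dots,\lfloor n/2\rfloor$, build a separate game with teams $\{2k-1\}$ and $\{2k\}$. Its parameter is $\tau_k=\sqrt{\ell\hat L_{2k}}/(8\mu)$. Rescale its vector $a$ so that its equilibrium has squared norm $\tau_k$, and let $K_k$ be its final level. Put $\bar\tau=\sum_k\tau_k$. By (14) and convexity of the exponential,
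$$\frac{\|\hat{\boldsymbol x}-\boldsymbol x^\star\|^2}{\|\boldsymbol x^\star\|^2}\ge\sum_k\frac{\tau_k}{\bar\tau}e^{-K_k/\tau_k}-\varepsilon\ge\exp\Big(-\frac{\sum_kK_k}{\bar\tau}\Big)-\varepsilon.$$
By (13), $\sum_kK_k\le\sum_iN_i$. Taking expectations and applying Jensen's inequality gives $\sum_i\mathbb EN_i\ge\bar\tau\log\frac1{2\varepsilon}$. Since the $L_j$ are nonincreasing, $\bar\tau\ge\frac1{16\mu}\sum_{j\ge2}\sqrt{\ell\hat L_j}$.

**(c)** Let $S$ contain the odd-indexed players and $S'$ the even-indexed players. The ordering gives
$$\sum_{i\in S}L_i\ge\sum_{i\in S'}L_i\ge\tfrac12(\Lambda-L_1).$$
Thus $H\ge\frac12\min\{\ell,\Lambda-L_1\}$, and the claim follows from $R\ge K$. ∎
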